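# On a Short Proof of the Minimal Supervision for Binary Classification from Only Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

*Risk rewrite* expresses the classification risk through distributions that can actually be sampled. Lu, Niu, Menon and Sugiyama (2019) proved that one set of *unlabeled* (U) data does not admit a risk rewrite, whereas two sets with *different class priors* do. We give a simpler proof of this result. The saving is in the impossibility half, which we reduce to one inequality: under a rewrite from one set, no classifier could beat the best *constant* classifier. The argument solves no equations, has no cases, and covers all the losses at once. Together with the known two-line derivation of the possibility half, it proves the whole result at full strength. A slightly longer variant removes the *separability* assumption.

## 1 Introduction

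*Empirical risk minimization* (ERM) trains a classifier by minimizing a sample estimate of its risk (Vapnik, 1998). When labels are noisy or missing, the usual estimate is unavailable. A standard remedy is to find a *corrected loss* whose expectation on the observable data equals the risk (Natarajan et al., 2013; van Rooyen & Williamson, 2015).

Lu et al. (2019) asked how many sets of U data this remedy needs, when class priors are the only supervision. Their main result has two halves, for which we keep their numbering:

- One set is not enough (Theorem 2 in Sec. 3).
- Two sets with different class priors are enough (Theorem 4 in Sec. 4).

Later work has shortened the second half to a substitution. For the first half, the only proof we know is the original one. It solves for the coefficients of the corrected loss and for the training prior, and then shows in three cases that this prior is not a probability. The calculation is written out for the zero-one loss and left to the reader for other losses.

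We show that none of these quantities has to be solved for. For the zero-one loss, the entire argument is as follows.

> Applied to a constant classifier, a rewrite says that the corrected loss at that constant equals its error rate, which is positive. So the corrected loss is positive everywhere, and its expectation cannot be the error rate of a perfect classifier, which is zero.

For a general loss, one replaces "zero" by the loss of a correct prediction. Appendices A.1 and A.2 contain the complete proof of the main result and use no outside theorem. We also include two supplements that this proof does not need: a version without separability (Theorem 2′), and a short derivation of the estimation error bound of Lu et al. (Theorem 5).

## 2 Problem setting and related work

Let $X\in\mathbb R^d$ be the input and $Y\in\{+1,-1\}$ the label. We write

- $p_{\mathrm p}$ and $p_{\mathrm n}$ for the *class-conditional densities*, and $\mathbb E_{\mathrm p}$ and $\mathbb E_{\mathrm n}$ for the corresponding expectations;
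- $\pi_{\mathrm p}=\Pr(Y=+1)$ for the *class prior*.

As in Lu et al. (2019), both classes are present, so $0<\pi_{\mathrm p}<1$. The classes are *almost surely separable* if the region where both densities are positive has probability zero. In that case, $S=\{x:p_{\mathrm p}(x)>0\}$ has probability one under $p_{\mathrm p}$ and zero under $p_{\mathrm n}$.

**Data generation process.** For $\theta,\theta'\in[0,1]$, the U data follow the mixtures

$$
p_{\mathrm{tr}}=\theta p_{\mathrm p}+(1-\theta)p_{\mathrm n},\qquad
p'_{\mathrm{tr}}=\theta' p_{\mathrm p}+(1-\theta')p_{\mathrm n}. \tag{1}
$$

The observations $x_1,\dots,x_n\sim p_{\mathrm{tr}}$ and $x'_1,\dots,x'_{n'}\sim p'_{\mathrm{tr}}$ are mutually independent.

**Performance measure.** Given a measurable loss $\ell:\mathbb R\to\mathbb R$, the *risk* of $g:\mathbb R^d\to\mathbb R$ is

$$
R(g)=\mathbb E[\ell(Yg(X))]=\pi_{\mathrm p}\mathbb E_{\mathrm p}[\ell(g(X))]+(1-\pi_{\mathrm p})\mathbb E_{\mathrm n}[\ell(-g(X))]. \tag{2}
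$$

A *classifier* is any measurable $g$ for which $\ell(g(X))$ and $\ell(-g(X))$ are integrable under both classes. Integrability is automatic when $\ell$ is bounded or $g$ takes finitely many values. The zero-one loss is $\ell_{01}(z)=(1-\operatorname{sign}z)/2$.

**Related work.** Model (1) is the *mutual contamination* model (Scott et al., 2013). Du Plessis et al. (2013) and Menon et al. (2015) studied it under the balanced error. The definitions below and the original forms of Theorems 2, 4 and 5 are due to Lu et al. (2019).

For the possibility half, Lu et al. match coefficients in four linear equations. Scott & Zhang (2020) also match coefficients, for the balanced error. It is quicker to invert (1) and substitute into (2). This is an instance of the reconstruction method of van Rooyen & Williamson (2015). It appears in matrix form in Tang et al. (2022) and Chiang & Sugiyama (2023), and in scalar form in Kumagai et al. (2026, Sec. 3). Appendix A.2 is this known argument, and we claim no improvement on it.

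For the impossibility half, the idea of testing two constant classifiers and a perfect one comes from Lu et al. Our contribution is the inequality that replaces their calculation. Another familiar route to impossibility is to exhibit two problems with the same observable distribution, as in the lower-bound discussion of van Rooyen & Williamson (2015). That alone does not give Theorem 2, which concerns *every* separable problem and lets the corrected loss depend on the problem.

## 3 Learning from one U set

We first rule out a corrected loss for $p_{\mathrm{tr}}$ alone. All proofs are in Appendix A.

### 3.1 Impossibility by comparison with constants

**Definition 1.** The risk is *rewritable given $p_{\mathrm{tr}}$* if some function of the form $\bar\ell(z)=a\ell(z)+b\ell(-z)$, with $a,b\in\mathbb R$, satisfies

$$
R(g)=\mathbb E_{p_{\mathrm{tr}}}[\bar\ell(g(X))]\quad\text{for every classifier } g. \tag{3}
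$$

All we need from the loss is that it is not an even function, that is,

$$
\ell(t)<\ell(-t)\quad\text{for some } t\in\mathbb R. \tag{4}
$$

Lu et al. assume that $\ell$ has limits with $0\le\ell(+\infty)<\ell(-\infty)<+\infty$, as $\ell_{01}$ does. This gives (4) for every sufficiently large $t$, so the following statement contains theirs.

**Theorem 2.** *Suppose that $\ell$ satisfies (4) and the classes are almost surely separable. Then there is no $\theta\in[0,1]$ for which the risk is rewritable given $p_{\mathrm{tr}}$.*

**What is simplified.** The original proof evaluates (3) at classifiers with values $\pm\infty$. It obtains $b=1-\pi_{\mathrm p}$, $a=\pi_{\mathrm p}$ and $\theta=\pi_{\mathrm p}/(2\pi_{\mathrm p}-1)$, and then treats $\pi_{\mathrm p}$ below, at and above $1/2$ separately. General losses require a second, longer calculation.

Our proof observes that the corrected loss of a perfect classifier exceeds its risk *at every input*. It therefore does not matter how the inputs are averaged. The proof never mentions $a$, $b$ or $\theta$, and it uses neither the form of $\bar\ell$ nor the mixture structure (1). Since it takes no limits, it also applies to unbounded losses such as the logistic and hinge losses.

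### 3.2 Impossibility without separability

When the classes overlap, there is no perfect classifier. Using the classifier that picks the class with the larger density costs one short calculation, and gives an exact criterion.

**Theorem 2′.** *Suppose that $\ell$ satisfies (4), and let $\theta\in[0,1]$. The risk is rewritable given $p_{\mathrm{tr}}$ if and only if $p_{\mathrm p}=p_{\mathrm n}$ almost everywhere.*

Thus one U set admits a rewrite only when the input is independent of the label. Condition (4) cannot be dropped from either theorem: if $\ell$ is even, then (3) holds with $\theta=\pi_{\mathrm p}$ and $\bar\ell=\ell$.

## 4 Learning from two U sets

We now add the second mixture in (1), ordering the two so that $\theta>\theta'$.

### 4.1 Possibility by cancellation

**Definition 3.** The risk is *rewritable given $p_{\mathrm{tr}}$ and $p'_{\mathrm{tr}}$* if some functions $\bar\ell_+(z)=a\ell(z)+b\ell(-z)$ and $\bar\ell_-(z)=c\ell(z)+d\ell(-z)$, with $a,b,c,d\in\mathbb R$, satisfy

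$$
R(g)=\mathbb E_{p_{\mathrm{tr}}}[\bar\ell_+(g(X))]+\mathbb E_{p'_{\mathrm{tr}}}[\bar\ell_-(-g(X))]\quad\text{for every classifier } g. \tag{5}
$$

Constant classifiers now determine only the sum $\bar\ell_+(z)+\bar\ell_-(-z)$. Its two terms are averaged over different distributions, so the obstruction of Sec. 3.1 no longer applies.

**Theorem 4.** *For any loss, any class-conditional densities and any $\theta>\theta'$, Eq. (5) holds with*

$$
a=\frac{(1-\theta')\pi_{\mathrm p}}{\theta-\theta'},\quad
b=-\frac{\theta'(1-\pi_{\mathrm p})}{\theta-\theta'},\quad
c=\frac{\theta(1-\pi_{\mathrm p})}{\theta-\theta'},\quad
d=-\frac{(1-\theta)\pi_{\mathrm p}}{\theta-\theta'}. \tag{6}
$$

Replacing the expectations in (5) by sample means gives the *unbiased risk estimator* of Lu et al.:

$$
\widehat R_{\mathrm{uu}}(g)=\frac1n\sum_{i=1}^n\bar\ell_+(g(x_i))+\frac1{n'}\sum_{j=1}^{n'}\bar\ell_-(-g(x'_j)).
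$$

### 4.2 Estimation error

Let $\mathcal G$ be a class of classifiers with values in $[-C_g,C_g]$. On this interval, let $\ell$ be $L_\ell$-Lipschitz with $0\le\ell\le C_\ell$. Let $\widehat g_{\mathrm{uu}}$ and $g^*$ minimize $\widehat R_{\mathrm{uu}}$ and $R$ over $\mathcal G$, respectively. As usual, we assume that these minimizers exist and that the quantities below are measurable.

With independent uniform signs $\sigma_i$, the *Rademacher complexity* over $p_{\mathrm{tr}}$ is $\mathfrak R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\sigma_ig(x_i)$. Define $\mathfrak R'_{n'}(\mathcal G)$ likewise over $p'_{\mathrm{tr}}$. Put $\alpha=|a|+|b|$ and $\alpha'=|c|+|d|$, which equal the constants with these names in Lu et al.

**Theorem 5.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R(\widehat g_{\mathrm{uu}})-R(g^*)\le 2L_\ell\alpha\,\mathfrak R_n(\mathcal G)+2L_\ell\alpha'\,\mathfrak R'_{n'}(\mathcal G)+2C_\ell\sqrt{\frac{\ln(1/\delta)}2}\sqrt{\frac{\alpha^2}{n}+\frac{\alpha'^2}{n'}}. \tag{7}
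$$

This implies the bound of Lu et al. term by term. Theirs has $4L_\ell$ in place of $2L_\ell$, $\ln(2/\delta)$ in place of $\ln(1/\delta)$, and $\alpha/\sqrt n+\alpha'/\sqrt{n'}$ in place of the last square root. We use the same textbook tools as they do. The standard device of centering at $g^*$ makes their two-sided deviation lemma unnecessary.

## 5 Conclusions

We gave a shorter proof that risk rewrite needs exactly two sets of U data. One set fails because a rewrite would make every risk an average of the risks of constant classifiers. Two sets succeed because, as was already known, either class can be cancelled from the two mixtures. The impossibility holds for every loss that is not even, and for every pair of distinct class-conditional distributions.

## A Proofs

Sections A.1 and A.2 prove the main result. Sections A.3 and A.4 prove the supplements.

### A.1 Proof of Theorem 2

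Suppose that (3) holds, and take $t$ from (4). For the constant classifier $g\equiv z$, Eq. (3) reads

$$
\bar\ell(z)=\pi_{\mathrm p}\ell(z)+(1-\pi_{\mathrm p})\ell(-z). \tag{8}
$$

Both weights are positive, so $\bar\ell(t)$ and $\bar\ell(-t)$ both exceed $\ell(t)$. By (3), every classifier with values in $\{t,-t\}$ then has risk greater than $\ell(t)$. But the classifier equal to $t$ on $S=\{x:p_{\mathrm p}(x)>0\}$ and to $-t$ elsewhere has $Yg(X)=t$ almost surely, so its risk is $\ell(t)$, a contradiction. ∎

### A.2 Proof of Theorem 4

Cancelling one class at a time in (1) gives

$$
(1-\theta')p_{\mathrm{tr}}-(1-\theta)p'_{\mathrm{tr}}=(\theta-\theta')p_{\mathrm p},\qquad
\theta p'_{\mathrm{tr}}-\theta'p_{\mathrm{tr}}=(\theta-\theta')p_{\mathrm n}.
$$

In the notation of (6), this yields $\pi_{\mathrm p}p_{\mathrm p}=ap_{\mathrm{tr}}+dp'_{\mathrm{tr}}$ and $(1-\pi_{\mathrm p})p_{\mathrm n}=bp_{\mathrm{tr}}+cp'_{\mathrm{tr}}$. Substituting into (2) gives (5). ∎

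### A.3 Proof of Theorem 2′

If $p_{\mathrm p}=p_{\mathrm n}$ almost everywhere, both equal $p_{\mathrm{tr}}$, and (2) is already a rewrite with $a=\pi_{\mathrm p}$ and $b=1-\pi_{\mathrm p}$.

Otherwise, let $A=\{x:p_{\mathrm p}(x)>p_{\mathrm n}(x)\}$ and take $t$ from (4). The two densities differ and have the same total mass, so

$$
\gamma:=\big(\ell(-t)-\ell(t)\big)\int_A\big(p_{\mathrm p}(x)-p_{\mathrm n}(x)\big)\,\mathrm dx>0.
$$

Let $g$ equal $t$ on $A$ and $-t$ elsewhere. Then

$$
\mathbb E_{\mathrm n}[\ell(g(X))]=\mathbb E_{\mathrm p}[\ell(g(X))]+\gamma,\qquad
\mathbb E_{\mathrm p}[\ell(-g(X))]=\mathbb E_{\mathrm n}[\ell(-g(X))]+\gamma.
$$

If (3) held, constant classifiers would again force (8). By (1), we would then have

$$
\mathbb E_{p_{\mathrm{tr}}}[\bar\ell(g(X))]
=\pi_{\mathrm p}\big(\mathbb E_{\mathrm p}[\ell(g(X))]+(1-\theta)\gamma\big)
+(1-\pi_{\mathrm p})\big(\mathbb E_{\mathrm n}[\ell(-g(X))]+\theta\gamma\big).
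$$

The right side exceeds $R(g)$ by at least $\min\{\pi_{\mathrm p},1-\pi_{\mathrm p}\}\,\gamma>0$, which contradicts (3). ∎

### A.4 Proof of Theorem 5

We use two standard results.

1. *Symmetrization and contraction* (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.9). If $\phi$ is $K$-Lipschitz on $[-C_g,C_g]$, then
$$
\mathbb E\sup_{g\in\mathcal G}\Big(\mathbb E_{p_{\mathrm{tr}}}[\phi(g(X))]-\frac1n\sum_{i=1}^n\phi(g(x_i))\Big)\le2K\,\mathfrak R_n(\mathcal G),
$$
and likewise for the second sample.

2. *Bounded differences* (McDiarmid, 1989). Let $\Phi$ be a function of independent variables that changes by at most $c_k$ when only the $k$-th variable changes. Then, with probability at least $1-\delta$,
$$
\Phi\le\mathbb E\Phi+\sqrt{\tfrac12\ln(1/\delta)\textstyle\sum_kc_k^2}.
$$

Put $D(g)=R(g)-\widehat R_{\mathrm{uu}}(g)$ and $\Phi=\sup_{g\in\mathcal G}D(g)-D(g^*)$. Since $\widehat R_{\mathrm{uu}}(\widehat g_{\mathrm{uu}})\le\widehat R_{\mathrm{uu}}(g^*)$,

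$$
R(\widehat g_{\mathrm{uu}})-R(g^*)\le D(\widehat g_{\mathrm{uu}})-D(g^*)\le\Phi.
$$

On $[-C_g,C_g]$, the function $\bar\ell_+$ is $\alpha L_\ell$-Lipschitz and takes values in an interval of length $\alpha C_\ell$. The same holds for $z\mapsto\bar\ell_-(-z)$ with $\alpha'$ in place of $\alpha$.

By (5), $D(g)$ is the sum of two differences between an expectation and its sample mean, one for each sample. Hence $\mathbb E D(g^*)=0$, and applying the first result to each difference gives

$$
\mathbb E\Phi\le2L_\ell\alpha\,\mathfrak R_n(\mathcal G)+2L_\ell\alpha'\,\mathfrak R'_{n'}(\mathcal G).
$$

Changing one $x_i$ moves every $D(g)$ by at most $\alpha C_\ell/n$, and so moves $\Phi$ by at most $2\alpha C_\ell/n$. Likewise, changing one $x'_j$ moves $\Phi$ by at most $2\alpha'C_\ell/n'$. The second result, with $\sum_kc_k^2=4C_\ell^2(\alpha^2/n+\alpha'^2/n')$, now gives (7). ∎
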